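\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Backward stability with strict error bounds for convex quadratic
programming: polynomial time costs twice the digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex quadratic programs on a box whose equality constraints, if
inconsistent, are met in the least-squares sense. We determine how many digits of
the data are needed to find a point that obeys strict error bounds $\tol$ for the
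true problem and also has backward error $\tol$. Up to terms logarithmic in the
dimension, $\log_2(1/\tol)$ bits determine such a point. An algorithm that runs in
polynomial time needs $2\log_2(1/\tol)$ bits, unless $\mathsf P=\mathsf{NP}$, and a
quadratic penalty method succeeds with that many. Feasible problems show no such
gap. The threshold is located up to an absolute constant, as a function of the
errors in the data and of the degree of infeasibility. Without any complexity
assumption, the same threshold governs continuous solution maps and matrix-free
methods.
\end{abstract}

\section{Introduction}
The subject of this paper is the following problem of Neuenhofen and
Bellavia~\cite{NB}:
\begin{equation}\tag{\textsf{boxQP}}\label{box}
\begin{aligned}
 \min_{x\in\Omega}\quad & q(x):=\tfrac12\ip{x}{Qx}+\ip{c}{x}\\
 \text{subject to}\quad & \|Ax-b\|=\chi:=\min_{\xi\in\Omega}\|A\xi-b\| .
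\end{aligned}
\end{equation}
Here $\Omega:=[-1,1]^n$, the matrix $Q$ is symmetric positive semi-definite, and
$A\in\R^{m\times n}$ is arbitrary. For vectors of any length we put
$\ip vw:=v\T w/n$ and $\|v\|:=\ip vv^{1/2}$, so that $\Omega$ has radius one.
Matrices carry the spectral norm. An instance $D=(Q,c,A,b)$ is \emph{normalized}
if its four data have norm at most one. For $\chi=0$ the problem is an ordinary
convex quadratic program. For $\chi>0$ it is the closest feasible problem,
cf.~\cite{CG}.

Real data must be rounded before they can be stored. We therefore distinguish the
\emph{stored} instance $D$, which is rational and normalized, from the \emph{true}
instance $D_\circ=(Q_\circ,c_\circ,A_\circ,b_\circ)$. The latter has objective
$q_\circ$, least residual $\chi_\circ$ and a solution $x_\circ$. All that is known
about it is that it is \emph{compatible} with $D$:
\[
 \|A_\circ-A\|\le u_A,\qquad
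 \|Q_\circ-Q\|,\ \|c_\circ-c\|,\ \|b_\circ-b\|\le u,\qquad 0\le u_A\le u .
\]
The main case is $u_A=u$. The case $u_A=0$ describes an exactly known matrix.

There are two established ways to say that $x\in\Omega$ is a good answer. The
first is by the \emph{strict error bounds} of~\cite{NB},
\begin{equation}\tag{S}\label{S}
 q_\circ(x)\le q_\circ(x_\circ)+\tol,\qquad
 \|A_\circ x-b_\circ\|\le\chi_\circ+\tol .
\end{equation}
The second is by the \emph{backward error}:
\begin{equation}\tag{B}\label{B}
 x\text{ solves an instance whose four data are within }\delta
 \text{ of those of }D_\circ .
\end{equation}
Our lower bounds hold for a much weaker form of \eqref{B}. Let $\LS(A,b)$ be the
set of minimizers of $\|Ax-b\|$ over $\Omega$. The weaker form is
\begin{equation}\tag{B$'$}\label{Bw}
 \operatorname{dist}\big(x,\LS(\hat A,\hat b)\big)\le\tol
 \quad\text{for some }\hat A,\hat b\text{ with }
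 \|\hat A-A_\circ\|,\ \|\hat b-b_\circ\|\le\delta .
\end{equation}
It admits strictly interior points, such as those returned in~\cite{NB}.

Neuenhofen and Bellavia stress that small residuals in the optimality conditions
do not imply \eqref{S}. They show that \eqref{S} can be reached with a number of
digits of the same order as is needed to write the answer down. We ask whether an
algorithm can give both guarantees at once, and how many digits this takes.

We call an algorithm a \emph{strong solver} if it computes from $D$ a point
$x\in\Omega$ that satisfies \eqref{S} and \eqref{B} for every compatible
$D_\circ$. For a \emph{weak solver}, \eqref{B} is replaced by \eqref{Bw}.
Throughout we assume
\begin{equation}\label{standing}
 0<100\,u\le\delta\le\tol\le1 .
\end{equation}
The answer depends on the \emph{effective noise level}
\[
 \kappa(\chi):=u_A+u^2/\chi .
\]

We obtain the following results.
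\begin{enumerate}
\item A strong solver always exists, even for $\delta=\tol=100u$. It solves $3^n$
convex subproblems. Its accuracy is optimal up to the constant, since already the
scalar equation $x=b$ forces $\tol\ge u$.

It matters here that \eqref{S} is one-sided. Bastounis, Hansen and
Vla\v{c}i\'c~\cite{BHV} show that minimizers of linear programs cannot in general
be approximated from inexact data. Their phase transitions are caused by missing
information and do not depend on whether $\mathsf P=\mathsf{NP}$. In our setting
the information is present, and the difficulty is to extract it.

\item A strong solver runs in polynomial time if $\chi\le\delta/10$, or if
$\delta\cdot\tol\ge200\,\kappa(\chi)$. In the second case it uses the regularized
penalty function of~\cite{NB}, with a penalty parameter of order $\delta\chi$.

\item If both conditions fail by a large absolute constant, then even a weak
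solver runs in polynomial time only if $\mathsf P=\mathsf{NP}$. For $u_A=u$ and
$\delta=\tol$, the accuracy attainable in polynomial time is thus of order
$\sqrt u$, whereas the data determine an answer of accuracy of order $u$.

The closest earlier results come from interval linear programming. Garajov\'a and
Hlad\'ik~\cite{GH} and Mohammadi and Gentili~\cite{MG} show that it is
$\mathsf{NP}$-hard to optimize a linear function exactly over the optimal solutions
of all programs in a given interval family. See also~\cite{LLY} for Lipschitz
constants of parametric quadratic programs. Such results do not restrict a backward
stable algorithm, which may use perturbations much larger than the uncertainty in
the data. Our lower bound allows the ratio $\delta/u$ to be arbitrarily large, and
it is matched by item~2. Finite-precision analyses such as~\cite{CP,NB,Wr} give
precisions that suffice for particular methods. We know of no earlier result that
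separates, for a convex problem, the precision that determines an answer from the
precision that every efficient method needs.

\item Above the threshold of item~2 the minimizer of the penalty function is a weak
solver that depends continuously on the data. Below the threshold of item~3 no weak
solver is continuous, already for $n=10$. The argument is in the spirit of the
overlap gap property~\cite{Ga}.

\item Suppose the matrix is accessible only through products that have errors of
size $u$. Then $O(u^{-2})$ products suffice above the threshold, in every
dimension. Below it, randomized algorithms need about $\exp(u^2n/2)$ products.

In simple bilevel optimization, points with \eqref{S} are called weak optimal
solutions. Zhang, Chen, Xu and Zhang~\cite{ZCXZ} compute them at nearly optimal
rates from exact gradients. They also show that a two-sided approximation of the
optimal value is out of reach for zero-respecting methods. Our lower bound asks for
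no two-sided accuracy, and it disappears when the noise is reduced.
\end{enumerate}

Two limits of these statements should be kept in mind. The digits we count are
digits of the \emph{data}. Our algorithms compute exactly with the stored numbers,
while the lower bounds apply whatever arithmetic is used. Also, the constant in the
lower bounds is large and has not been optimized, so we make no claim about a
particular hardware format.

Section~2 states the algorithm and Section~3 proves that it is correct. Section~4
contains the lower bounds and the count of digits, and Section~5 concludes. The
technical proofs for Sections~3 and~4 are in Appendices~A and~B. Appendix~C lists
the parameters of the hard instances.

\subsection{Notation}
The $j$th component of $v$ is $v^{[j]}$, its positive part is $v_+$, and $\one$ is
the all-ones vector. The unscaled Euclidean norm is $\|\cdot\|_2$. Gradients refer
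to $\ip\cdot\cdot$, so $\nabla q(x)=Qx+c$. For a normalized instance we have
$\chi\le1$, and on $\Omega$ we have $\|\nabla q\|\le2$ and $|q|\le3/2$. For
compatible instances and $x\in\Omega$,
\begin{equation}\label{basic}
 |q_\circ(x)-q(x)|\le\tfrac32u,\qquad
 \|(A_\circ x-b_\circ)-(Ax-b)\|\le2u,\qquad |\chi_\circ-\chi|\le2u .
\end{equation}
The numbers $u_A,u,\delta,\tol$ are rational and belong to the input. Polynomial
time refers to the Turing model.

\section{The Algorithm}
The algorithm selects a favourable perturbation of the stored constraints and then
solves the perturbed problem exactly.

\paragraph{Functions}
We use the regularized penalty function of~\cite{NB},
\[
 q_\omega(x):=q(x)+\frac\omega2\|x\|^2+\frac1{2\omega}\|Ax-b\|^2 .
\]
For $\chi>0$ we also use the convex quadratic function
\[
 P(x,r,\nu):=\|Ax-b-r\|^2+\chi^{-2}\,\|\nu-A\T r\|^2 .
\]
It measures how far $r$ and $\nu$ are from being the residual and the gradient of
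the least-squares problem at $x$.

\paragraph{Spaces}
Each $\epsilon\in\{-1,0,1\}^n$ describes a face of $\Omega$. Let $Z_\epsilon$ be the
polyhedron of all $(x,r,\nu)\in\Omega\times\R^m\times\R^n$ with
\[
 \nu^{[j]}=0\ \text{ if }\epsilon^{[j]}=0,\qquad
 x^{[j]}=\epsilon^{[j]}\text{ and }\epsilon^{[j]}\nu^{[j]}\le0\
 \text{ if }\epsilon^{[j]}\ne0 .
\]
The union of the $Z_\epsilon$ consists of exactly those triples for which
$\ip{\nu}{\xi-x}\ge0$ for all $\xi\in\Omega$.

\paragraph{Working strategy of the algorithm}
Algorithm~\ref{alg} has three sections. The initialization computes the least
residual. The selection finds a point $y$ with a small objective value, together
with nearby constraints for which $y$ is a least-squares solution. The termination
solves \eqref{box} with these constraints.

For infeasible problems the selection has a fast mode, \emph{penalty}, and a slow
mode, \emph{enumeration}. The subroutine $\textsc{Relax}(Z,F,\theta)$ minimizes $q$
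over $\{z\in Z:F(z)\le\theta\}$ up to an error $u$, and may exceed the level
$\theta$ by a factor two. It is specified in Lemma~\ref{relax}.

\begin{algorithm}[ht]
\caption{Perturb and solve}\label{alg}
\begin{algorithmic}[1]
\State \textit{// Initialization}
\State Compute $\chi^2=\min_{x\in\Omega}\|Ax-b\|^2$.
\State \textit{// Selection}
\If{$\chi\le\delta/10$}
  \State $y:=\textsc{Relax}(\Omega,\|Ax-b\|^2,\delta^2/50)$,\quad
         $\hat A:=A$,\quad $\hat b:=Ay$
\Else
  \If{the mode is \emph{penalty}}
    \State Choose a rational $\omega\in[\delta\chi/20,\delta\chi/15]$ and let $y$
           minimize $q_\omega$ over $\Omega$.
    \State $r:=Ay-b$,\quad $e:=\omega\,(Qy+c+\omega y)$
  \Else
    \State Call $\textsc{Relax}(Z_\epsilon,P,6u^2)$ for every
           $\epsilon\in\{-1,0,1\}^n$.
    \State Let $(y,r,\nu)$ be a returned triple with least $q(y)$, and
           $e:=\nu-A\T r$.
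  \EndIf
  \State $\hat A:=A+re\T/(r\T r)$,\quad $\hat b:=\hat Ay-r$
\EndIf
\State \textit{// Termination}
\State \Return a solution $x$ of \eqref{box} with data $(Q,c,\hat A,\hat b)$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity}
We use the theorem of Kozlov, Tarasov and Khachiyan~\cite{KTK}: a rational convex
quadratic function that is bounded below on a nonempty rational polyhedron can be
minimized exactly in polynomial time. The initialization is one such minimization.
The termination takes two, because $\hat Ax$ is constant on $\LS(\hat A,\hat b)$. A
call of \textsc{Relax} takes $O(\log(1/u))$ of them. Hence the algorithm runs in
polynomial time, except that the enumeration contributes a factor $3^n$.

\section{Proof of correctness}
This section proves the following theorem, with one subsection for each section of
the algorithm.

\begin{thm}[Upper bounds]\label{upper}
Algorithm~\ref{alg} is a strong solver in each of the following cases:
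\begin{enumerate}
\item[(a)] $\chi\le\delta/10$;
\item[(b)] $\chi>\delta/10$, $\ \delta\cdot\tol\ge200\,\kappa(\chi)$, and the mode
is penalty;
\item[(c)] $\chi>\delta/10$ and the mode is enumeration.
\end{enumerate}
In case (b), the minimizer of $q_\omega$ for $\omega=\delta\chi/20$ satisfies
\eqref{S} and \eqref{Bw}, and it depends continuously on $D$.
\end{thm}

We fix a compatible instance $D_\circ$. Rationality of the data is needed only for
the running time.

\subsection{Initialization}
The value $\chi$ controls how well the true solution fits the stored constraints.

\begin{lem}\label{sens}
If $\chi>0$, then $\|Ax_\circ-b\|^2\le\chi^2+12\,\chi\,\kappa(\chi)$.
\end{lem}
\noindent The proof is in Appendix~A.

\subsection{Selection}
We need two tools. The first is the subroutine.

\begin{lem}[\textsc{Relax}]\label{relax}
Let $Z$ be a nonempty rational polyhedron whose points $z$ have a component
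$x\in\Omega$, and put $q(z):=q(x)$. Let $F$ be a rational convex quadratic function
that is nonnegative on $Z$, and let $\theta>0$ be rational. In polynomial time one
can either find that $F>\theta$ on $Z$, or compute $z\in Z$ with
\[
 F(z)\le2\theta,\qquad q(z)\le q(z')+u\quad
 \text{for all }z'\in Z\text{ with }F(z')\le\theta .
\]
\end{lem}
\noindent The proof is in Appendix~A. The second tool adapts to a box the rank-one
backward perturbation that Stewart~\cite{St} used for least-squares problems.

\begin{lem}[Rank-one correction]\label{rankone}
Let $y\in\Omega$, $r\ne0$ and $e$ satisfy $\ip{A\T r+e}{\xi-y}\ge0$ for all
$\xi\in\Omega$. Put $\hat A:=A+re\T/(r\T r)$ and $\hat b:=\hat Ay-r$. Then
$y\in\LS(\hat A,\hat b)$ and
\[
 \|\hat A-A\|=\|e\|/\|r\|,\qquad \|\hat b-b\|\le\|e\|/\|r\|+\|Ay-b-r\| .
\]
\end{lem}
\begin{proof}
We have $\hat A\T(\hat Ay-\hat b)=A\T r+e$, so the hypothesis is the optimality
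condition at $y$. Moreover $\hat b-b=(\hat A-A)y+(Ay-b-r)$.
\end{proof}

\begin{lem}\label{select}
In each case of Theorem~\ref{upper}, the selection ends with
\begin{equation}\label{claim}
 y\in\LS(\hat A,\hat b),\qquad \|\hat A-A\|,\ \|\hat b-b\|\le\delta/5,\qquad
 q(y)\le q(x_\circ)+0.9\,\tol .
\end{equation}
\end{lem}
\begin{proof}
(a) By \eqref{basic}, $\|Ax_\circ-b\|\le\chi+4u\le0.14\,\delta$, and
$0.14^2<1/50$. Lemma~\ref{relax} gives $q(y)\le q(x_\circ)+u$ and
$\|Ay-b\|\le\delta/5$. The residual of $y$ for $(\hat A,\hat b)$ is zero.

(b) The optimality condition for $q_\omega$, multiplied by $\omega$, is the
hypothesis of Lemma~\ref{rankone}. We have $\|r\|\ge\chi$ and
$\|e\|\le3\omega\le\delta\chi/5$. From $q_\omega(y)\le q_\omega(x_\circ)$,
$\|Ay-b\|\ge\chi$ and Lemma~\ref{sens} we get
\[
 q(y)-q(x_\circ)\le\frac\omega2+\frac{6\chi\kappa(\chi)}{\omega}
 \le\frac{\delta}{30}+\frac{120\,\kappa(\chi)}{\delta}\le0.9\,\tol .
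\]

(c) Put $r_\circ:=A_\circ x_\circ-b_\circ$. The triple
$(x_\circ,r_\circ,A_\circ\T r_\circ)$ lies in some $Z_\epsilon$. Since $\chi>10u$, we
have $\chi_\circ\le1.2\chi$, so the value of $P$ at this triple is at most
$4u^2+1.44u^2\le6u^2$. Lemma~\ref{relax} gives $q(y)\le q(x_\circ)+u$ and
$P(y,r,\nu)\le12u^2$. Therefore
\[
 \|Ay-b-r\|\le3.5u,\qquad \|e\|\le3.5u\chi,\qquad \|r\|\ge\chi-3.5u\ge0.65\chi .
\]
Since $A\T r+e=\nu$, Lemma~\ref{rankone} applies. It bounds both perturbations by
$9u\le\delta/5$.
\end{proof}

\subsection{Termination}
\begin{proof}[Proof of Theorem~\ref{upper}]
By \eqref{claim}, the data $(Q,c,\hat A,\hat b)$ are within
$\delta/5+u\le\delta/4$ of those of $D_\circ$. This gives \eqref{B}. The residual
norms of these two instances differ by at most $\delta/2$ on $\Omega$. As
$x\in\LS(\hat A,\hat b)$, we get $\|A_\circ x-b_\circ\|\le\chi_\circ+\delta$.
Finally $q(x)\le q(y)$, so \eqref{basic} and \eqref{claim} give
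\[
 q_\circ(x)\le q_\circ(x_\circ)+0.9\,\tol+3u\le q_\circ(x_\circ)+\tol .
\]
The same estimates show that $y$ satisfies \eqref{S} and \eqref{Bw}. For
$\omega=\delta\chi/20$ the function $q_\omega(x)$ is continuous in $(D,x)$ and
strictly convex in $x$. Its minimizer over the compact set $\Omega$ is therefore
continuous in $D$.
\end{proof}

Each guarantee alone can be had in polynomial time under \eqref{standing}. For
\eqref{B}, solve the stored instance. For \eqref{S}, let
$\theta_0:=(\chi+4u)^2-\chi^2$ and call
$\textsc{Relax}(\Omega,\|Ax-b\|^2-\chi^2,\theta)$ with a rational
$\theta\in[\theta_0,2\theta_0]$. The result has $q(y)\le q(x_\circ)+u$ and
$\|Ay-b\|\le\chi+16u$, which gives \eqref{S} by \eqref{basic}. The lower bounds below
are thus caused by asking for both guarantees at one point.

\section{Limits of numerical stability}
Let $\alpha(H)$ be the independence number of a graph $H$. We use the following
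result of Berman and Karpinski~\cite{BK}: there is $\gamma>0$ such that it is
$\mathsf{NP}$-hard to compute $\alpha(H)$ up to an additive error $\gamma k$, for
graphs with $k$ vertices and maximum degree three. Fix an integer
$\Lambda\ge\max\{10^6,10^3/\gamma\}$. We say that the parameters, together with a
rational number $\chi_0$, are in the \emph{hard regime} if
\begin{equation}\tag{H}\label{H}
 \Lambda\delta\le\chi_0\le1\qquad\text{and}\qquad
 \Lambda^4\,\delta\cdot\tol\le\kappa(\chi_0).
\end{equation}
The instances below have $\chi$ within a factor six of $\chi_0$. Up to absolute
constants, \eqref{H} is therefore the complement of cases (a) and (b) of
Theorem~\ref{upper}.

\subsection{Test problems}
Assume \eqref{H}. Let $G$ be a rational $K\times k$ matrix whose absolute row sums
and absolute column sums are at most $4$. Then $\|G\|\le4$. Define
\[
 N(G):=\max_{\rho\in\R^k}\#\{j:(G\rho)^{[j]}>0\}.
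\]
We encode this number in an instance $D(G)$ with $n=2K+2k$ variables
\[
 x=(s-\one,\ s'-\one,\ w,\ w'),\qquad s,s'\in[0,2]^K,\quad w,w'\in[-1,1]^k .
\]
Its data are $Q:=0$, $c:=(-\one,0,0,0)$, and the pair $A,b$ defined by
\begin{equation}\label{blocks}
 4\,(Ax-b)=\begin{pmatrix}
  s+s'-d\,\one\\
  \beta s+\chi_0\one\\
  \sigma G\T s+\zeta w\\
  w-w'+\chi_0\one\\
  w-w'-\chi_0\one
 \end{pmatrix}.
\end{equation}
The small parameters $\beta,d,\sigma,\zeta$ and a further one, $\eta$, are given in
Appendix~C. They satisfy $\beta=\Lambda\delta$, $\ d\approx\Lambda^2\tol$,
$\ \sigma d=\eta$ and $\sigma\eta=\beta\chi_0$. It is checked there that $D(G)$ is
normalized and has $\chi\in[\chi_0/6,\chi_0/4]$. The \emph{score} of $x$ is
\[
 \score(x):=\frac1d\sum_{j=1}^Ks^{[j]},\qquad\text{so that}\qquad
 q(x)=\frac{K-d\cdot\score(x)}{n}.
\]

The construction works as follows. The first block makes $s^{[j]}$ a switch between
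$0$ and about $d$. Write the third block as $-\eta\rho$. The least-squares cost of
turning switch $j$ on then has slope about $\beta\chi_0\,(1-(G\rho)^{[j]})$. So the
switches record which inequalities of the system $G\rho\ge\one$ hold. The
uncertainty in the data is enough to move $\rho$ anywhere in $[-4,4]^k$. On the
other hand, for a given $\rho$ a perturbation of size $\delta$ changes the slopes
only by about $\delta\chi_0\ll\beta\chi_0$. The next two lemmas make this precise.
They are proved in Appendix~B, and they do not involve $c$.

\begin{lem}[Small perturbations can turn switches on]\label{complete}
Let $\rho\in[-4,4]^k$ be such that no component of $G\rho$ lies in $(0,2)$, and let
$J:=\{j:(G\rho)^{[j]}\ge2\}$. There is a normalized instance $D_\circ$ with the same
objective as $D(G)$ and with
\[
 \|A_\circ-A\|\le u_A/2,\qquad\|b_\circ-b\|\le u/2,
\]
such that some point of $\LS(A_\circ,b_\circ)$ has $s^{[j]}\ge d$ for all $j\in J$.
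If $u_A=u$, then $D_\circ$ differs from $D(G)$ only in entries of $A$ that equal
$1/4$, and their relative change is at most $u/4$.
\end{lem}

\begin{lem}[Larger perturbations cannot turn on more]\label{sound}
Let $\|\hat A-A\|,\|\hat b-b\|\le2\delta$. Every point of $\LS(\hat A,\hat b)$
satisfies
\[
 \|(s-d\,\one)_+\|\le100\,d/\Lambda,\qquad
 \#\{j:s^{[j]}>0\}\le N(G)+n/\Lambda .
\]
\end{lem}

We have $\tol\le d/\Lambda^2$, and $\sum_j|v^{[j]}|\le n\|v\|$ for $v\in\R^K$. The
solution $x_\circ$ minimizes $q$ over $\LS(A_\circ,b_\circ)$. The two lemmas thus
give
\begin{align}
 \eqref{S}\text{ for the instance of Lemma~\ref{complete}}
  &\quad\Longrightarrow\quad\score(x)\ge|J|-n/\Lambda,\label{low}\\
 \eqref{Bw}\text{ for some compatible instance}
  &\quad\Longrightarrow\quad\score(x)\le N(G)+102\,n/\Lambda.\label{high}
\end{align}

\subsection{Polynomial time methods}
\begin{thm}[Hardness]\label{hard}
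Fix parameters in the hard regime. They may also be functions of $n$ that are
computable in time polynomial in $n$. Then a polynomial time weak solver for the
instances with $Q=0$ and $\chi\in[\chi_0/6,\chi_0/4]$ exists if and only if
$\mathsf P=\mathsf{NP}$.
\end{thm}
\begin{proof}
We express independent sets as feasible subsystems of linear inequalities, a
standard device, cf.~\cite{AK}. Let $H$ have $k$ vertices, edge set $E$ and maximum
degree three. Define $G$ so that $G\rho$ has a component $\rho^{[i]}$ for each vertex
$i$ and a component $-\rho^{[i]}-\rho^{[j]}$ for each edge $ij$. Its absolute row and
column sums are at most $4$, and $n=4k+2|E|\le7k$.

Given $\rho$, let $U:=\{i:\rho^{[i]}>0\}$ and let $t$ be the number of edges inside
$U$. At most $|U|+|E|-t$ components of $G\rho$ are positive. Removing one end of each
of these $t$ edges from $U$ leaves an independent set, so $|U|-t\le\alpha(H)$. Hence
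$N(G)\le|E|+\alpha(H)$.

Now let $\rho$ equal $2$ on a maximum independent set and $-4$ elsewhere. The
components of $G\rho$ lie in $\{-4,2,8\}$, and $|J|=|E|+\alpha(H)$. The output $x$ of a
weak solver on $D(G)$ must be valid for the instance $D_\circ$ that
Lemma~\ref{complete} attaches to this $\rho$. By \eqref{low} and \eqref{high},
\[
 \big|\score(x)-|E|-\alpha(H)\big|\le714\,k/\Lambda<\gamma k .
\]
The instance $D(G)$ is computed from $H$ in polynomial time, and $D_\circ$ need not be
computed. So a polynomial time weak solver implies $\mathsf P=\mathsf{NP}$.

Conversely, the enumeration minimizes a polynomial time computable function of
$\epsilon\in\{-1,0,1\}^n$. If $\mathsf P=\mathsf{NP}$, this takes polynomial time, and
Theorem~\ref{upper}(c) applies.
\end{proof}

Backward stability usually means $\delta=Mu$ with a fixed $M$. Take $M\ge100$,
$u_A=u$ and $\chi_0=1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time method with
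this backward error guarantees \eqref{S} for the \emph{constant} tolerance
$\tol=1/(\Lambda^4M)$, however small $u$ is. The enumeration guarantees $\tol=Mu$.

\subsection{Continuous methods}
\begin{thm}[Discontinuity]\label{cont}
In the hard regime there is a line segment of normalized instances with $n=10$ and
$\chi\in[\chi_0/6,\chi_0/4]$, along which only $c$ varies, and on which no continuous
map $D\mapsto x\in\Omega$ satisfies \eqref{S} and \eqref{Bw} for all compatible
instances.
\end{thm}
\begin{proof}
Take the matrix $G$ of the previous proof for a single edge. Switches $1$ and $2$
belong to the vertices, switch $3$ belongs to the edge, and $N(G)\le2$. For
$t\in[0,1]$ replace the first block of $c$ by $-(t,1-t,1)$. Let $x(t)$ be a valid
output and put $\xi_j:=s^{[j]}/d\ge0$.

Lemma~\ref{sound} and \eqref{Bw} give $\max_j\xi_j\le1.01$ and
$\min_j\xi_j\le0.01$. Lemma~\ref{complete} for $\rho=(2,-4)$ and $\rho=(-4,2)$,
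together with \eqref{S}, gives
\[
 t\xi_1+(1-t)\xi_2+\xi_3\ge1+\max\{t,1-t\}-0.01\ge1.49 .
\]
Hence $\xi_3\ge0.48$ and $t\xi_1+(1-t)\xi_2\ge0.48$. So one of $\xi_1,\xi_2$ is at most
$0.01$ and the other is at least $0.48$. The difference $\xi_1-\xi_2$ is negative at
$t=0$, positive at $t=1$, and never zero. It cannot be continuous.
\end{proof}

\subsection{Matrix-free methods}
Let now $u_A=u$, and let $D_\circ$ be normalized. The algorithm receives $Q,c,b$ as
before, but no matrix $A$. It may ask for products $A_\circ v$ and $A_\circ\T v$. Each
answer has an arbitrary error of norm at most $u\|v\|$. We count only these products.

\begin{thm}[Number of products]\label{mf}
Consider the task of finding $x\in\Omega$ with \eqref{S} and \eqref{Bw}.
\begin{enumerate}
\item[(a)] If $\delta\cdot\tol\ge200u$, then $2\lceil u^{-2}\rceil$ products suffice.
\item[(b)] If $\delta\ge400u$, then $5^n$ products suffice.
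\item[(c)] If $\delta\cdot\tol\le u/\Lambda^4$ and $4$ divides $n$, then every
randomized algorithm with success probability at least $2/3$ needs at least
$\frac16\exp(u^2n/2)-1$ products in the worst case.
\end{enumerate}
\end{thm}
\noindent The proof is in Appendix~B. For fixed tolerances, the cost changes at the
threshold from a number independent of $n$ to a number exponential in $n$.

\subsection{Number of digits}
\begin{cor}\label{digits}
There is an absolute constant $C$ with the following property. Let
$\delta=\tol=2^{-\ell}$. Suppose that the entries of a real normalized instance
$D_\circ$ are rounded to the nearest numbers with $p$ significant bits, and that an
algorithm sees only the rounded entries.
\begin{enumerate}
\item[(a)] If $p\ge\ell+\frac12\log_2n+C$, then a point with \eqref{S} and \eqref{B}
can be computed. For feasible $D_\circ$ this takes polynomial time.
\item[(b)] If $p\ge2\ell+\frac12\log_2n+C$, then it takes polynomial time for every
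$D_\circ$.
\item[(c)] If $\ell\ge C$ and $p\le2\ell-C$, then no polynomial time algorithm finds a
point with \eqref{S} and \eqref{Bw} for every $D_\circ$, unless
$\mathsf P=\mathsf{NP}$.
\end{enumerate}
\end{cor}
\begin{proof}
The Frobenius norms of $A_\circ$ and $Q_\circ$ are at most $\sqrt n$. So rounding
changes each of the four data by at most $u_0:=2^{-p}\lceil\sqrt n\,\rceil$ in norm.
Add $u_0I$ to the rounded Hessian and divide all data by $1+2u_0$. This gives a
normalized stored instance with $u_A=u=4u_0$. If $D_\circ$ is feasible, then
$\chi\le2u\le\delta/10$. If $\chi>\delta/10$, then $\kappa(\chi)\le2u$. Now (a) and (b)
follow from Theorem~\ref{upper}.

For (c) put $u_A=u=\Lambda^4\tol^2$ and $\chi_0=1$. For large $C$ we have
\eqref{standing}, \eqref{H} and $u\le2^{-p}$. By the last statement of
Lemma~\ref{complete}, the instances $D_\circ$ and $D(G)$ have the same rounded entries.
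Run the algorithm on these entries and argue as in Theorem~\ref{hard}.
\end{proof}

An exactly known matrix does not remove the gap. For $u_A=0$, $\delta=\tol$ and
$\chi\ge\Lambda\tol$, Theorems~\ref{upper} and~\ref{hard} place the threshold at
$u\approx\tol\sqrt\chi$. The most demanding instances are then the barely infeasible
ones. They require $\frac32\ell$ bits of $b$ after the binary point, up to an additive
constant.

\section{Conclusions}
Strict error bounds and backward stability can always be met together at the accuracy
of the data. For feasible problems this can be done efficiently. Once the
infeasibility clearly exceeds the permitted backward error, an efficient method must
accept a product $\delta\cdot\tol$ of order at least $u_A+u^2/\chi$, unless
$\mathsf P=\mathsf{NP}$. The regularized quadratic penalty with
$\omega\approx\delta\chi$ attains this order. In this sense it makes the best possible
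use of the data among polynomial time methods, and unconditionally so among continuous
ones.

We have assumed $\delta\le\tol$ throughout. We do not know the threshold when the
objective has to be much more accurate than the backward error.

\begin{thebibliography}{99}
\bibitem{AK} E.~Amaldi and V.~Kann. The complexity and approximability of finding
maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.},
147:181--210, 1995.
\bibitem{BHV} A.~Bastounis, A.~C.~Hansen and V.~Vla\v{c}i\'c. The extended Smale's 9th
problem. arXiv:2110.15734, 2021.
\bibitem{BK} P.~Berman and M.~Karpinski. On some tighter inapproximability results. In
\emph{ICALP 1999}, LNCS 1644, 200--209.
\bibitem{CG} A.~Chiche and J.~Ch.~Gilbert. How the augmented Lagrangian algorithm can
deal with an infeasible convex quadratic optimization problem. \emph{J. Convex Anal.},
23, 2016.
\bibitem{CP} F.~Cucker and J.~Pe\~na. A primal-dual algorithm for solving polyhedral
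conic systems with a finite-precision machine. \emph{SIAM J. Optim.}, 12:522--554, 2002.
\bibitem{DGN} O.~Devolder, F.~Glineur and Yu.~Nesterov. First-order methods of smooth
convex optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.
\bibitem{Ek} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.},
47:324--353, 1974.
\bibitem{Ga} D.~Gamarnik. The overlap gap property: a topological barrier to optimizing
over random structures. \emph{Proc. Natl. Acad. Sci. USA}, 118, 2021.
\bibitem{GH} E.~Garajov\'a and M.~Hlad\'ik. On the optimal solution set in interval
linear programming. \emph{Comput. Optim. Appl.}, 72:269--292, 2019.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. Polynomial solvability
of convex quadratic programming. \emph{Soviet Math. Dokl.}, 20:1108--1111, 1979.
\bibitem{LLY} X.~Li, K.~Liu and K.~You. APX-hardness of computing Lipschitz constants
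for multi-parametric quadratic programs. arXiv:2606.03862, 2026.
\bibitem{MG} M.~Mohammadi and M.~Gentili. The outcome range problem in interval linear
programming. arXiv:1910.05913, 2019.
\bibitem{NB} M.~Neuenhofen and S.~Bellavia. Stable interior point method for convex
quadratic programming with strict error bounds. arXiv:1711.01418, 2017.
\bibitem{St} G.~W.~Stewart. Research, development, and LINPACK. In \emph{Mathematical
Software III}, 1--14. Academic Press, 1977.
\bibitem{Wr} S.~J.~Wright. Effects of finite-precision arithmetic on interior-point
methods for nonlinear programming. \emph{SIAM J. Optim.}, 12:36--78, 2001.
\bibitem{ZCXZ} H.~Zhang, L.~Chen, J.~Xu and J.~Zhang. Functionally constrained
algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
\end{thebibliography}

\section*{Appendix A: Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{sens}]
Let $\bar x\in\LS(A,b)$ and put
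\[
 h:=x_\circ-\bar x,\qquad r:=Ax_\circ-b,\qquad r_\circ:=A_\circ x_\circ-b_\circ .
\]
Since $x_\circ\in\LS(A_\circ,b_\circ)$, we have $\ip{r_\circ}{A_\circ h}\le0$. With
$\|h\|\le2$ and \eqref{basic} this gives
\[
 \ip{r}{Ah}\le\ip{r-r_\circ}{Ah}+\ip{r_\circ}{(A-A_\circ)h}
 \le2u\|Ah\|+2u_A(\chi+2u).
\]
As $\chi=\|r-Ah\|$ and $4u\|Ah\|-\|Ah\|^2\le4u^2$, we conclude
\[
 \|r\|^2-\chi^2=2\ip r{Ah}-\|Ah\|^2\le4u^2+4u_A(\chi+2u)\le12\,(u_A\chi+u^2).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{relax}]
First minimize $F$ over $Z$, and stop if the minimum exceeds $\theta$. Otherwise put
$\mu_i:=2^i\theta/3$ for $0\le i\le l:=\lceil\log_2(3/u)\rceil$. Let $z_i$ minimize
$\mu_iq+F$ over $Z$, and write $F_i:=F(z_i)$. Every $z'\in Z$ with $F(z')\le\theta$
satisfies
\begin{equation}\label{lagr}
 \mu_i\big(q(z_i)-q(z')\big)\le\theta-F_i .
\end{equation}
Since $|q|\le3/2$, it follows that $F_0\le2\theta$. If $F_l\le2\theta$, return $z_l$.
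This is correct by \eqref{lagr}, because $\theta/\mu_l\le u$.

Otherwise there is an $i$ with $F_{i-1}\le2\theta<F_i$. Choose $t\in[0,1)$ with
$(1-t)F_{i-1}+tF_i=2\theta$ and return $z:=(1-t)z_{i-1}+tz_i$. Convexity gives
$F(z)\le2\theta$. Convexity, \eqref{lagr} and $\mu_i=2\mu_{i-1}$ give
\[
 \mu_i\big(q(z)-q(z')\big)\le2(1-t)(\theta-F_{i-1})+t(\theta-F_i)
 =-t\theta-(1-t)F_{i-1}\le0 .\qedhere
\]
\end{proof}

\section*{Appendix B: Proofs for Section 4}
In the first two proofs, residuals are multiplied by $4$ and split into blocks
$r_1,\dots,r_5$ as in \eqref{blocks}. The gradient of half the squared norm of this
residual is $g=(g_s,g_{s'},g_w,g_{w'})$. We use the inequalities \eqref{par} of
Appendix~C without further mention.

\begin{proof}[Proof of Lemma~\ref{complete}]
Define
\[
 \big(s^{[j]},s'^{[j]}\big):=
 \begin{cases}
  \Big(\dfrac{d+\beta\chi_0\,((G\rho)^{[j]}-1)}{1+\beta^2},\ 0\Big)&\text{if }j\in J,\\[2mm]
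  (0,\ d)&\text{if }j\notin J .
 \end{cases}
\]
For $j\in J$ we have $2\le(G\rho)^{[j]}\le16$. Since $\beta d\le\chi_0$, this gives
$d\le s^{[j]}\le d+15\beta\le2d$. Put $v:=\eta\rho+\sigma G\T s$. Then
$\|v\|_\infty\le4\eta+8\sigma d=12\eta$.

We shall leave the columns of $s,s'$ and the first two blocks unchanged, and arrange that
\[
 r_3=\sigma G\T s-v=-\eta\rho,\qquad g_w=g_{w'}=0 .
\]
This suffices. Indeed, since $\sigma\eta=\beta\chi_0$, we then have
\[
 g_{s'}=s+s'-d\,\one,\qquad g_s=g_{s'}+\beta^2s+\beta\chi_0(\one-G\rho).
\]
For $j\in J$ we get $g_s^{[j]}=0$ and $g_{s'}^{[j]}\ge0$, with $s'^{[j]}=0$. For
$j\notin J$ we get $g_{s'}^{[j]}=0$ and $g_s^{[j]}>0$, with $s^{[j]}=0$. These are the
optimality conditions of the least-squares problem.

\emph{Case 1: $u_A<u^2/\chi_0$.} Here $\zeta=0$ and $\eta^2\le8u^2/\Lambda$. Add $v/4$ to
the third block of $b$. This change has norm at most $3\eta\le u/2$. Take $w=w'=0$. Then
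$r_3=-\eta\rho$ and $g_w=-g_{w'}=r_4+r_5=0$.

\emph{Case 2: $u_A\ge u^2/\chi_0$.} This includes $u_A=u$. Here $\zeta=16\eta$ and
$\eta^2\le8u_A\chi_0/\Lambda$. Take $w=w'=-v/(16\eta)\in[-1,1]^k$, so that
$r_3=-\eta\rho$. In the fourth and fifth blocks of \eqref{blocks}, replace the
coefficient $1$ of $w^{[i]}$ by $1+a_i$ and $1-a_i$, respectively. Then
$r_4^{[i]}=-r_5^{[i]}=\chi_0+a_iw^{[i]}$. Hence $g_{w'}=0$ and
\[
 g_w^{[i]}=2a_i\big(\chi_0+a_iw^{[i]}\big)-16\eta^2\rho^{[i]} .
\]
At $a_i=\pm u_A/4$ the first term has the sign of $a_i$ and modulus at least
$u_A\chi_0/4$. The second term has modulus at most $64\eta^2<u_A\chi_0/4$. So
$g_w^{[i]}$ vanishes for some $|a_i|\le u_A/4$. The change in $A$ has norm at most
$\sqrt2\,u_A/16$.

In both cases $D_\circ$ is normalized, because $\|A\|,\|b\|\le0.6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sound}]
Let $y\in\LS(\hat A,\hat b)$ have components $s,s',w,w'$. Put
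\[
 r:=4(\hat Ay-\hat b),\qquad f:=r-4(Ay-b),\qquad e:=4(\hat A-A)\T r .
\]
Then $\|f\|\le16\delta$, $\ \|r\|\le4\chi+16\delta\le2\chi_0$ and
$\|e\|\le16\delta\chi_0$. The gradient $g=4A\T r+e$ has the blocks
\[
 g_s=r_1+\beta r_2+\sigma Gr_3+e_s,\qquad g_{s'}=r_1+e_{s'} .
\]
By optimality, a component of $g$ is nonpositive if its variable is above the lower
bound, and nonnegative if its variable is below the upper bound.

\emph{First inequality.} If $s^{[j]}>0$, then $g_s^{[j]}\le0$, and so
\[
 s^{[j]}-d\le(r_1-f_1)^{[j]}\le-(\beta r_2+\sigma Gr_3+e_s+f_1)^{[j]} .
\]
Let $h:=\|(s-d\,\one)_+\|$. We have $\|s\|\le d+h$ and $\zeta\le16\sigma d$, hence
$\|r_3\|\le4\sigma(d+h)+16\sigma d+16\delta$. Therefore
\[
 h\le2\beta+4\sigma\|r_3\|+32\delta
 \le16\sigma^2h+80\sigma^2d+2\beta+96\delta
 \le\frac{16h+83d}{\Lambda},
\]
which gives $h\le100d/\Lambda$.

\emph{Second inequality.} Call $j$ \emph{good} if
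\[
 |f_1^{[j]}|,\ |f_2^{[j]}|<\chi_0/2\qquad\text{and}\qquad
 |e_s^{[j]}|,\ |e_{s'}^{[j]}|<\beta\chi_0/4 .
\]
A vector $v$ has at most $n\|v\|^2/t^2$ components of modulus at least $t$. So the
number of indices that are not good is at most
\[
 n\,(32\delta/\chi_0)^2+n\,(64\delta/\beta)^2\le5120\,n/\Lambda^2\le n/\Lambda .
\]
Let $j$ be good and $s^{[j]}>0$. If $s'^{[j]}=2$, then
$g_{s'}^{[j]}\ge2-d-\frac12-\frac14>0$, which contradicts optimality. Thus $s'^{[j]}<2$
and $g_{s'}^{[j]}\ge0\ge g_s^{[j]}$. Also
$r_2^{[j]}=\beta s^{[j]}+\chi_0+f_2^{[j]}>\chi_0/2$. Subtracting the two gradient
components, we obtain
\[
 \sigma(Gr_3)^{[j]}\le-\beta r_2^{[j]}+|e_s^{[j]}|+|e_{s'}^{[j]}|<0 .
\]
Taking $\rho=-r_3$ in the definition of $N(G)$ shows that there are at most $N(G)$ such
indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mf}]
(a) Write $r(x):=A_\circ x-b_\circ$. We apply the projected subgradient method with an
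inexact oracle, cf.~\cite{DGN}, to
\[
 \varphi(x):=\|r(x)\|+\tfrac\delta8\,q_\circ(x).
\]
At $x\in\Omega$, one product gives $\tilde r$ with $\|\tilde r-r(x)\|\le2u$. Let
$\lambda:=\tilde r/\|\tilde r\|$, or $\lambda:=0$ if $\tilde r=0$. Then
$\ip{\lambda}{r(x)}\ge\|r(x)\|-4u$, while $\ip\lambda{r(\xi)}\le\|r(\xi)\|$ for all
$\xi$. A second product gives a vector $g$ within $2u$ of
$A_\circ\T\lambda+\frac\delta8\nabla q_\circ(x)$. Consequently $\|g\|\le2$ and
\[
 \varphi(\xi)\ge\varphi(x)+\ip g{\xi-x}-8u\qquad\text{for all }\xi\in\Omega .
\]
Start at $x_0=0$, and let $x_{t+1}$ be the projection of $x_t-\frac u2g_t$ onto
$\Omega$. Then
\[
 \|x_{t+1}-\xi\|^2\le\|x_t-\xi\|^2-u\ip{g_t}{x_t-\xi}+u^2 .
\]
Sum this over $0\le t<T:=\lceil u^{-2}\rceil$. By convexity, the average $\bar x$ of
$x_0,\dots,x_{T-1}$ satisfies $\varphi(\bar x)\le\min_\Omega\varphi+10u$. Comparison
with $x_\circ$ gives
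\[
 q_\circ(\bar x)\le q_\circ(x_\circ)+80u/\delta,\qquad
 \|r(\bar x)\|\le\chi_\circ+3\delta/8+10u,
\]
and \eqref{S} follows.

For \eqref{Bw} we argue as in Ekeland's principle~\cite{Ek}. Let $y$ minimize
$\varphi(\xi)+(10u/\tol)\|\xi-\bar x\|$ over $\Omega$. Comparison with $\xi=\bar x$ gives
$\|y-\bar x\|\le\tol$. If $r(y)=0$, then $y\in\LS(A_\circ,b_\circ)$. Otherwise the
optimality condition at $y$ is the hypothesis of Lemma~\ref{rankone} for
$(A_\circ,b_\circ)$, with $r=r(y)$ and $\|e\|/\|r\|\le\delta/4+10u/\tol\le\delta$.

(b) The unit sphere of $\R^n$ has a $\frac12$-net with at most $5^n$ points. Ask for the
product with each of them. Choose any $A$ with $\|A\|\le1$ for which all answers are
admissible. Then $\|(A-A_\circ)v\|\le2u$ on the net, so $\|A-A_\circ\|\le4u$. Apply
Theorem~\ref{upper} with $4u$ in place of $u$ and $u_A$.

(c) Take $\chi_0=1$, so that \eqref{H} holds, and $K=k=n/4$. Let $z,v\in\{-1,1\}^k$ be
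independent and uniformly distributed, and put $G:=zv\T/k$. For $\rho=\pm2v$ we have
$G\rho=\pm2z$. We choose the sign so that $|J|\ge k/2$. Let $D_\circ(z,v)$ be the instance
given by Lemma~\ref{complete}. We compare it with the instance $D(0)$ built from the
zero matrix, for which $N(0)=0$.

The matrices of the two instances differ by a term of norm at most $u/2$ and by one
block $\sigma vz\T/(4k)$. Fix a query vector $h\ne0$. The block maps it to a vector of
Euclidean norm $\sigma|z\T h_s|/(4\sqrt k)$. This is at most $\frac u2\|h\|_2$ unless
$|z\T h_s|>2u\sqrt k\,\|h\|_2$. By Hoeffding's inequality that event has probability at
most $2\exp(-u^2n/2)$. Outside it, the exact product for $D(0)$ is an admissible answer
for $D_\circ(z,v)$. Transposed products are treated in the same way, with $v$ in place of
$z$. The right-hand sides of the two instances differ by the block applied to
$h_s=\one$, which we count as one more query.

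Consider two runs of an algorithm that uses at most $T$ products, with the same random
bits. In the first run the true instance is $D(0)$, and all data and answers are exact.
In the second run it is $D_\circ(z,v)$. There we supply the right-hand side and the
products of $D(0)$ whenever they are admissible, and the exact ones otherwise. The
queries of the first run are independent of $(z,v)$. Hence the two runs differ with
probability at most $2(T+1)\exp(-u^2n/2)$.

By \eqref{high}, a correct output of the first run has score at most
$102n/\Lambda<k/4$. By \eqref{low}, a correct output of the second run has score at least
$k/2-n/\Lambda>k/4$. Both outputs are correct with probability at least $1/3$. Thus
$2(T+1)\exp(-u^2n/2)\ge1/3$.
\end{proof}

\section*{Appendix C: Parameters of the test problems}
Assume \eqref{standing} and \eqref{H}. The parameters are rational, and are defined in
this order:
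\begin{align*}
 \beta&:=\Lambda\delta,\\
 \sigma&:=\text{the largest integer power of two with }
          \sigma^2\le\delta\chi_0/(\Lambda\,\tol),\\
 \eta&:=\beta\chi_0/\sigma,\\
 d&:=\eta/\sigma,\\
 \zeta&:=16\eta\ \text{ if }u_A\ge u^2/\chi_0,\qquad\zeta:=0\ \text{ otherwise}.
\end{align*}
The choice of $\sigma$ gives $\Lambda^2\tol\le d<4\Lambda^2\tol$. Since
$\kappa(\chi_0)\le2u\le\delta/50$, condition \eqref{H} gives $\tol\le1/(50\Lambda^4)$.
Moreover $\eta^2=\beta\chi_0d\le4\Lambda^3\delta\,\tol\,\chi_0$. Altogether,
\begin{equation}\label{par}
 \sigma^2\le\frac1\Lambda,\qquad
 \delta\le\tol\le\frac d{\Lambda^2},\qquad
 \beta\le\min\Big\{\chi_0,\frac d\Lambda\Big\},\qquad
 d\le\frac1{\Lambda^2},\qquad
 \eta^2\le\frac{4\chi_0\,\kappa(\chi_0)}{\Lambda}.
\end{equation}

\paragraph{Normalization}
Blocks one, four and five of $4A$ form a matrix of norm $2$. The other two blocks have
norm at most $\beta+4\sigma+\zeta\le0.1$. Evaluating \eqref{blocks} at $x=0$ gives
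$\|4b\|^2\le(6K+3k)/n\le3$. Hence $\|A\|,\|b\|\le0.6$. Clearly $\|c\|\le1$.

\paragraph{Least residual}
On $\Omega$, each component of the second block of \eqref{blocks} is at least $\chi_0$.
The squares of corresponding components of the last two blocks sum to at least
$2\chi_0^2$. At $s=0$, $s'=d\,\one$, $w=w'=0$ these bounds are attained and the other
blocks vanish. Thus $4\chi=\chi_0\sqrt{(K+2k)/(2K+2k)}$, and
$\chi\in[\chi_0/6,\chi_0/4]$.

\end{document}
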